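\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}
\renewcommand{\theenumi}{\alph{enumi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{A Quasi-Polynomial Policy Gradient Scheme for\\
Least Squares Stationary Optimal Control in Any Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average-cost control of a known linear system whose stage cost is the square of an arbitrary norm on the $d$-dimensional state-input space. The disturbances are i.i.d.\ with zero mean and finite variance, and are otherwise arbitrary. We show that policies in which at most $r$ past disturbances interact come within a factor $(1+O(\log(dr)/r))^2$ of the optimal root-mean-square cost. Up to the implied constant, this is sharp for $r$ below a small power of $d$. We then give a policy gradient controller that comes within $1+\eps$ of the best nonlinear policy without knowing the disturbance law. Given an ellipsoid that approximates the norm within a polynomial factor and a stabilizing gain with stability constant $\gamma$, it uses $(d\gamma/\eps)^{O(\log(d/\eps)/\eps)}$ arithmetic operations and subgradient evaluations per time step. The scheme extends to convex costs of quadratic growth, with accuracy measured by a rescaling of the trajectory.
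\end{abstract}

\section{Introduction}
\label{sec:intro}
The least squares problem of Kalman~\cite{kalman} and its indefinite version due to Willems~\cite{willems} owe their tractability to one fact: the search for a policy reduces to the search for a matrix. Policy gradient methods find the optimal matrix, as was shown by Fazel, Ge, Kakade and Mesbahi~\cite{fazel} for definite costs and by Bu and Mesbahi~\cite{bu} for indefinite costs that admit a strict local minimizer. The latter work raises the question of how far the cost structure can be relaxed before direct policy search stops finding the best policy.

Once the cost is not quadratic, as with peak errors, fuel terms or soft constraints, the best policy is in general nonlinear. The general-purpose methods for approximating it have exponential complexity bounds. For sample average approximation and sparse sampling the exponent is the effective horizon~\cite{shapiro,kearns}. For dual dynamic programming it is the state dimension~\cite{lan}, and for recursive first-order methods it is the number of gradient iterations~\cite{zhang}. Efficient algorithms for convex costs compete instead with linear policies~\cite{agarwal,plevrakis}, or certify a given policy on a given instance~\cite{wang}. Nonlinear disturbance feedback can be optimized by convex programming~\cite{skaf,bampou}, but one then needs to know how rich the parameterization has to be.

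The main contribution of this note is to show that a logarithmic amount of nonlinearity suffices, for every i.i.d.\ disturbance with zero mean and finite variance. Say that a policy has \emph{order} $r$ if it adds to a linear feedback a sum of terms, each depending on at most $r$ past disturbances. For the square of any norm on the state-input space $\R^d$ we prove three statements.
\begin{enumerate}
\item Order $r$ achieves the optimal root-mean-square cost up to the factor $(1+30\log(dr)/r)^2$, for every stabilizable plant (Theorem~\ref{thm:order}). Thus superposing responses to individual disturbances loses only $O(\log^2d)$, and order $O(\eps^{-1}\log(d/\eps))$ loses only $1+\eps$.
\item A stochastic gradient controller attains the factor $1+\eps$ (Theorem~\ref{thm:grad}). For fixed $\eps$, its work per time step is quasi-polynomial in $d$ and in the stability constant of an initial gain. It needs the system matrices, subgradients of the cost, and an ellipsoid approximating the norm. It does not need the disturbance law.
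\item The tradeoff between order and cost is sharp, up to the constant $30$, for large $d$ and $r\le d^{c}$ with a universal $c>0$ (Theorem~\ref{thm:lower}).
\end{enumerate}
The factor $1+\eps$ is obtained for all convex costs of quadratic growth, in the rescaled sense of \S\ref{sec:setup}. For a known Gaussian disturbance, one offline run over polynomial policies is enough (Corollary~\ref{cor:gauss}). We know of no earlier approximation scheme of quasi-polynomial complexity for these problems.

The argument rests on the following observation. If each past disturbance is resampled with a small probability and the result is averaged, then a convex cost does not increase, high-order interactions are damped geometrically, and linear dynamics are merely rescaled. The tools that exploit this are borrowed. Low-degree approximation through resampling is standard in learning theory~\cite{klivans}, where sampled alphabets have also been used to handle arbitrary product laws~\cite{blais}. The signed average in Theorem~\ref{thm:order}(b) adapts the Bourgain--Milman proof~\cite{bourgainmilman} of Pisier's inequality~\cite{pisier}. Our lower bound builds on Bourgain's example~\cite{bourgain} for that inequality; see~\cite{iyer} for an account of both. The replace-one stability argument in the Appendix is in the spirit of~\cite{bousquet}.

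Notation and the cited facts are collected in \S\ref{sec:notation}. In \S\ref{sec:setup} we state the problem and the standing assumption. The upper bounds and the algorithm appear in \S\ref{sec:main}, and the matching example in \S\ref{sec:example}. We conclude in \S\ref{sec:conclusion}.

\section{Notation and Preliminaries}
\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L^2$ norm of a random vector. We set $[N]=\{1,\dots,N\}$. The letters $C,c$ and the constants in $O(\cdot)$ are universal.

Let $\mu$ be a probability measure and let $\omega=(\omega_1,\omega_2,\dots)$ have independent coordinates with law $\mu$. A vector-valued function in $L^2=L^2(\mu^{\mathbb N})$ has \emph{order at most $r$} if it lies in the closed span of the functions that depend on at most $r$ coordinates. The Hoeffding decomposition~\cite[Ch.~8]{odonnell} provides mutually orthogonal projections $P_0,P_1,\dots$, summing to the identity, such that $P_0+\dots+P_r$ projects onto these functions. For $\rho\in[0,1]$, the operator $T_\rho=\sum_k\rho^kP_k$ satisfies
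\begin{equation}
\label{eq:noise}
(T_\rho f)(\omega)=\E[f(\omega')\mid\omega].
\end{equation}
Here each coordinate of $\omega'$ independently equals that of $\omega$ with probability $\rho$, and is otherwise redrawn from $\mu$.\footnote{These facts pass from finite products to $\mu^{\mathbb N}$ by density.}

Let $E_j$ be the conditional expectation given $\omega_1,\dots,\omega_j$, and let $(Sf)(\omega)=f(\omega_2,\omega_3,\dots)$. Then $S$ is an isometry and $E_{j+1}S=SE_j$. By~\eqref{eq:noise}, both $S$ and $E_j$ commute with every $T_\rho$, and hence with every $P_k$.

We use three further classical results.
\begin{itemize}
\item \emph{John's theorem}~\cite{john}. For every norm $\|\cdot\|_{\circ}$ on $\R^d$ there is a positive definite $X$ with $z^\top Xz\le\|z\|_{\circ}^2\le d\,z^\top Xz$.
\item \emph{V.~Markov's inequality}~\cite{borwein}. If $\sum_{k\le D}a_kx^k$ is bounded in modulus by $1$ on $[0,1]$, then for $k\ge1$,
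\begin{equation}
\label{eq:markov}
|a_k|\le (2D)^{2k}/(2k)!\le(eD/k)^{2k}.
\end{equation}
\item \emph{The Johnson--Lindenstrauss lemma}~\cite{jl}. Given $N\ge2$ vectors in a Euclidean unit ball and $\delta\in(0,1)$, some linear map into dimension $O(\delta^{-2}\log N)$ changes all their inner products by at most $\delta$.
\end{itemize}

\section{Problem Setup}
\label{sec:setup}
Consider the system
\begin{equation}
\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $(A,B)$ stabilizable. The $w_t$ are independent with a common law $\mu$, mean zero, and $0<\sigma^2=\E|w_t|^2<\infty$. Put $z_t=(x_t,u_t)$ and $d=n+m$.

A \emph{policy} $\pi$ selects $u_t$ as a measurable function of $x_0,\dots,x_t$ and of a random seed independent of the disturbances. By~\eqref{eq:sys}, it has access to $w_0,\dots,w_{t-1}$. For a stage cost $\ell$, let
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,\ell(z_t),
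\qquad J_*=\inf_\pi J(\pi).
\]

We fix a stabilizing gain $K$ and put $A_K=A-BK$. A \emph{stability constant} for $K$ is a number $\gamma\ge2$ with
\[
\|B\|,\|K\|\le\gamma,\qquad\|A_K^j\|\le\gamma(1-1/\gamma)^j\quad(j\ge0).
\]
If $u_t=-Kx_t+v_t$, then
\begin{equation}
\label{eq:conv}
z_t=\sum_{j=0}^{t}\Gamma_jv_{t-j}+\sum_{j=1}^{t}\Lambda_jw_{t-j},
\end{equation}
where $\Gamma_0=\binom{0}{I}$, and $\Lambda_j=\binom{I}{-K}A_K^{j-1}$ and $\Gamma_j=\Lambda_jB$ for $j\ge1$. Note that $\sum_j\|\Lambda_j\|\le2\gamma^3$.

A policy has \emph{order $r$ and memory $H$} if $v_t=0$ for $t<H$ and
\begin{equation}
\label{eq:policy}
v_t=v(w_{t-1},\dots,w_{t-H})\qquad(t\ge H),
\end{equation}
where $v$ is a sum of square-integrable functions, each depending on at most $r$ of the $H$ arguments.

\subsection{A key assumption and its scope}
\begin{assumption}
\label{as:main}
The function $\ell$ is convex, and for some $\kappa\ge2$,
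\[
|z|^2\le\ell(z)\le\kappa|z|(|z|+\sigma)\qquad(z\in\R^d).
\]
\end{assumption}
Under this assumption $\sigma^2\le J_*<\infty$. Every subgradient $g$ of $\ell$ at $z$ satisfies
\begin{equation}
\label{eq:lip}
|g|\le\kappa(4|z|+2\sigma).
\end{equation}
To see this, use $\langle g,y\rangle\le\ell(z+y)$ with $|y|=|z|$, or with $y\to0$ if $z=0$. In particular, $f\mapsto\E\,\ell(f)$ is convex and continuous on $L^2$.

We say that a policy has \emph{ratio at most $\lambda$} if
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,\ell(z_t/\lambda)\le J_*.
\]
For a squared norm this means exactly $J(\pi)\le\lambda^2J_*$. It implies the same inequality whenever $\ell(sz)\le s^2\ell(z)$ for $s\ge1$, as for a quadratic cost with an $\ell_1$ fuel term. For a penalty that encodes a constraint, it means that the constraint set is inflated by $\lambda$. We denote by $\lambda_r$ the infimum of the ratios of policies of order $r$ and finite memory.

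\begin{remark}[Norms]
\label{rem:norm}
Let $\ell(z)=\|z\|_\circ^2$. Completing the square writes John's quadratic form as $|D_1x|^2+|D_2u+D_3x|^2$ with $D_1,D_2$ invertible. Taking $D_1x$ and $D_2u+D_3x$ as the new state and input preserves the forms~\eqref{eq:sys} and~\eqref{eq:policy}, and Assumption~\ref{as:main} then holds with $\kappa=d$. An ellipsoid that is accurate within a polynomial factor gives $\kappa=d^{O(1)}$. The constant $\gamma$ refers to the new coordinates.
\end{remark}

\begin{remark}[Indefinite costs]
Suppose that the cost is $x^\top Qx+u^\top Ru$ plus a nonnegative convex term obeying the upper bound in Assumption~\ref{as:main}. As in~\cite{bu}, let $Q,R$ be possibly indefinite, with a stabilizing Riccati solution $X_*$, gain $K_*$, and $R+B^\top X_*B\succ0$. Let $Y=A_{K_*}^\top YA_{K_*}+I$ and $X=X_*-\delta Y$, and add $(Ax+Bu)^\top X(Ax+Bu)-x^\top Xx$ to the cost. With $y=u+K_*x$, the quadratic part becomes
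\[
y^\top(R+B^\top XB)y+\delta|x|^2-2\delta x^\top A_{K_*}^\top YBy,
\]
which is positive definite for small $\delta>0$. A multiple of the new cost thus satisfies Assumption~\ref{as:main}. For policies with finite second moments and $\E|x_T|^2=o(T)$, the new average cost is the old one minus $\Tr(X\,\E w_0w_0^\top)$. Our results apply to the cost measured from this offset.
\end{remark}

\subsection{Analytical properties of stationary responses}
Think of $\omega_j$ as the disturbance $j$ steps in the past, and put $M=[A\ \ B]$. A \emph{stationary response} is a function $f=(f^x,f^u)\in L^2$ with
\begin{equation}
\label{eq:resp}
f^x=MSf+\omega_1 .
\end{equation}
For any $f\in L^2$ with values in $\R^d$, define
\[
\cN(f)=\inf\{\lambda>0:\E\,\ell(f/\lambda)\le J_*\}.
\]

\begin{proposition}
\label{prop:basic}
Suppose that Assumption~\ref{as:main} holds.
\begin{enumerate}
\item The functional $\cN$ is continuous, subadditive and positively homogeneous, and it does not increase under $T_\rho$ or $E_j$. It is a norm if $\ell$ is even. Moreover,
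\begin{equation}
\label{eq:small}
\|f'\|\le\delta\|f\|\quad\Longrightarrow\quad\cN(f')\le2\kappa\delta\,\cN(f).
\end{equation}
\item There is a stationary response $f_*$ with $\cN(f_*)\le1$.
\item If $f$ is a stationary response and $a_0,\dots,a_r$ are real numbers with $a_1=1$, then $\sum_{k\le r}a_kP_kf$ is a stationary response.
\item Let $g$ be a stationary response of order at most $r$, and let $H\ge1$. There is a policy~\eqref{eq:policy} of order $r$, with $\|v\|\le2\gamma\|g\|$, whose steady-state response
\begin{equation}
\label{eq:h}
h=\sum_{j\ge0}\Gamma_jS^jv+\sum_{j\ge1}\Lambda_j\omega_j
\end{equation}
satisfies $\cN(h)\le(1+4\kappa\gamma^3/H)\,\cN(g)$. This policy has ratio at most $\cN(h)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The functional $\cN$ is the gauge of the closed convex set $\{f:\E\,\ell(f)\le J_*\}$. By Jensen's inequality, this set is invariant under $T_\rho$ and $E_j$. It lies in the ball of radius $\sqrt{J_*}$. Since $\E\,\ell(f)\le\kappa\|f\|(\|f\|+\sigma)$ and $\sigma\le\sqrt{J_*}$, it contains the ball of radius $\sqrt{J_*}/(2\kappa)$. Hence
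\begin{equation}
\label{eq:equiv}
\|f\|\le\sqrt{J_*}\,\cN(f)\le2\kappa\|f\|,
\end{equation}
and all the claims follow.

(b) Take a policy with $J(\pi)<\infty$ and set
\[
f_t(\omega)=\E[z_t\mid w_{t-1}=\omega_1,\dots,w_0=\omega_t].
\]
Then $f^x_{t+1}=MSf_t+\omega_1$ and $\|f_t\|^2\le\E\,\ell(f_t)\le\E\,\ell(z_t)$. In particular $\|f_T\|^2/T$ is bounded. The averages $\bar f_T=T^{-1}\sum_{t<T}f_t$ satisfy $\limsup_T\E\,\ell(\bar f_T)\le J(\pi)$, so they are bounded in $L^2$. They also satisfy
\[
\bar f_T^x-MS\bar f_T-\omega_1=-f^x_T/T\to0 .
\]
A continuous convex functional is weakly lower semicontinuous. Hence a weak limit point of $\bar f_T$ is a stationary response with cost at most $J(\pi)$. Now let $J(\pi)\downarrow J_*$ and take a weak limit point once more.

(c) Apply $P_k$ to~\eqref{eq:resp}. It commutes with $MS$. Since $\mu$ has mean zero, $P_k\omega_1$ equals $\omega_1$ for $k=1$ and vanishes otherwise.

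(d) Put $\bar g=H^{-1}\sum_{j=1}^HE_jg$ and $v=\bar g^u+K\bar g^x$. Then $v$ has order at most $r$, depends only on $\omega_1,\dots,\omega_H$, and satisfies $\|v\|\le2\gamma\|g\|$. Also $\cN(\bar g)\le\cN(g)$ by (a). From $E_jS=SE_{j-1}$ and~\eqref{eq:resp} we get
\[
\bar g^x=A_KS\bar g^x+BSv+\omega_1+\Delta,
\]
where
\[
\Delta=H^{-1}MS(E_0-E_H)g=H^{-1}(E_1-E_{H+1})g^x .
\]
Thus $\|\Delta\|\le\|g\|/H$. Solving the recursion gives $\bar g-h=\sum_{j\ge1}\Lambda_jS^{j-1}\Delta$, so $\|h-\bar g\|\le2\gamma^3\|g\|/H$. The bound on $\cN(h)$ follows from (a). Finally, by~\eqref{eq:conv}, $z_t$ differs from a copy of $h$ by a term that tends to zero in $L^2$. Hence $\E\,\ell(z_t/\lambda)\to\E\,\ell(h/\lambda)$ for every $\lambda>0$.
\end{proof}

\section{Global Near-Optimality of Policy Gradient Algorithms}
\label{sec:main}
We first bound the loss incurred by restricting the order. The bound involves neither the plant nor the shape of the disturbance law.

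\begin{theorem}[Order Analysis]
\label{thm:order}
Suppose that Assumption~\ref{as:main} holds, and let $r\ge1$.
\begin{enumerate}
\item One has
\begin{equation}
\label{eq:bounda}
\lambda_r\le(1+1/r)(2\kappa r)^{1/(r+1)}.
\end{equation}
In particular, for $\eps\in(0,1]$, some $r=O(\eps^{-1}\log(\kappa/\eps))$ gives $\lambda_r\le1+\eps$.
\item If $\ell$ is even, then
\[
\lambda_r\le\Big(1+\frac{30\log(\kappa r)}{r}\Big)^2 .
\]
\end{enumerate}
For the square of any norm, both bounds hold with $\kappa=d$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:basic}(d) with $H\to\infty$, we have $\lambda_r\le\cN(g)$ for every stationary response $g$ of order at most $r$.

(a) For $\rho\in(0,1)$ let $g=\rho^{-1}\sum_{k\le r}\rho^kP_kf_*$. This is a stationary response by Proposition~\ref{prop:basic}(c). By orthogonality, $\|\rho g-T_\rho f_*\|\le\rho^{r+1}\|f_*\|$. Since $\cN(T_\rho f_*)\le1$, inequality~\eqref{eq:small} gives
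\[
\cN(g)\le\rho^{-1}(1+2\kappa\rho^{r+1}).
\]
The choice $\rho^{r+1}=1/(2\kappa r)$ yields~\eqref{eq:bounda}.

(b) Put $s=r+1$ and $D=s+\lceil\log_2\kappa\rceil$. Consider the space of polynomials $a_1x+\sum_{k=s}^Da_kx^k$. Suppose that such a polynomial is bounded by $1$ on $[0,1]$, and let $\bar x=s^2/(2e^2D^2)$. By~\eqref{eq:markov},
\[
\sum_{k=s}^D|a_k|\bar x^k\le\sum_{k\ge s}2^{-k}\le\frac12 ,
\]
so $|a_1|\le3/(2\bar x)=3e^2D^2/s^2$. After rescaling, the functional $a_1$ has norm at most $6e^2D^2/s^2$ with respect to the supremum norm on $[0,1/2]$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1/2]$, of total variation $|\nu|\le6e^2D^2/s^2$, whose moments $\nu_k=\int\rho^k\,d\nu$ satisfy $\nu_1=1$ and $\nu_s=\dots=\nu_D=0$. Then $g=\sum_{k\le r}\nu_kP_kf_*$ is a stationary response, and
\[
g=\int T_\rho f_*\,d\nu(\rho)-\sum_{k>D}\nu_kP_kf_* .
\]
Because $\cN$ is now a norm, its value on the integral is at most $|\nu|$. The last sum has $L^2$ norm at most $|\nu|2^{-D-1}\|f_*\|$. By~\eqref{eq:small},
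\begin{equation}
\label{eq:boundb}
\lambda_r\le|\nu|(1+\kappa2^{-D})\le56D^2/s^2 .
\end{equation}

Let $\tau=\log(\kappa r)/r$. If $\tau\ge1$, then $D/s\le1+3\tau\le4\tau$, and~\eqref{eq:boundb} gives $\lambda_r\le(30\tau)^2$. If $\tau\le1$, then~\eqref{eq:bounda} gives $\log\lambda_r\le(1+\log(2\kappa r))/r\le3.5\tau$, whence $\lambda_r\le1+33\tau$. This proves (b). The last assertion follows from Remark~\ref{rem:norm}.
\end{proof}

The cost of~\eqref{eq:policy} is convex in $v$. However, each term of $v$ is an arbitrary function of $rn$ real variables, and a grid for it would be exponentially large. We therefore optimize over a small table of observed disturbances. Each new disturbance is written into a random slot of the table, so the policy is only ever evaluated at points on which it was trained.

Fix $\eps\in(0,1]$, integers $r,H,N$ and a weight $\eta\in(0,1]$. Put $L=2H$ and $\lambda=1+\eps/2$. A \emph{table} is an array of vectors $\Xi[a,i]\in\R^n$ with $a\in\mathbb Z_L$ and $i\in[N]$. Let $\cV$ be the space of tuples $V=(V_a)_{a\in\mathbb Z_L}$ of functions $V_a\colon[N]^H\to\R^m$ of order at most $r$. With the uniform law on $[N]^H$, we use the norms
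\[
\|V\|^2=\frac1L\sum_a\E|V_a|^2,\quad
\|\Xi\|^2=\frac1{LN}\sum_{a,i}|\Xi[a,i]|^2 .
\]
Time indices in $V$ and $\Xi$ are read modulo $L$. Given labels $i_s\in[N]$, a rollout of length $H$ produces
\begin{equation}
\label{eq:rollout}
\begin{aligned}
\hat z_t(V,\Xi)={}&\sum_{j=0}^H\Gamma_jV_{t-j}(i_{t-j-1},\dots,i_{t-j-H})\\
&+\sum_{j=1}^H\Lambda_j\,\Xi[t-j,i_{t-j}].
\end{aligned}
\end{equation}
The training objective is
\[
F_\Xi(V)=\E\,\ell\big(\hat z_a(V,\Xi)/\lambda\big)+\eta\|V\|^2,
\]
where $a$ and the labels are independent and uniform. The policy gradient update is
\begin{equation}
\label{eq:sgd}
V\leftarrow V-\alpha G,
\end{equation}
where $G$ is a subgradient of $\ell(\hat z_a(V,\Xi)/\lambda)+\eta\|V\|^2$ for one freshly sampled rollout, computed by the chain rule.

The controller draws an independent uniform label $i_t$ at every time $t$. During the first $LN$ steps it applies $u_t=-Kx_t$ and fills the table with the observed disturbances. At each later time $t$ it does the following.
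\begin{enumerate}
\item Starting from $V=0$, it runs a fixed number of updates~\eqref{eq:sgd} on the current table $\Xi_t$. Call the output $\tilde V^t$.
\item It applies $u_t=-Kx_t+\tilde V^t_t(i_{t-1},\dots,i_{t-H})$.
\item It observes $w_t$ and overwrites the entry $[t,i_t]$ with it.
\end{enumerate}

\begin{theorem}[Gradient Analysis]
\label{thm:grad}
Suppose that Assumption~\ref{as:main} holds, that $A,B$ and a stabilizing gain $K$ with stability constant $\gamma$ are given, and that subgradients of $\ell$ can be evaluated. For every $\eps\in(0,1]$ there is a choice of parameters, depending only on $\gamma,\kappa,\eps$, for which the controller has ratio at most $1+\eps$. Its table has $(\gamma\kappa/\eps)^{O(1)}$ entries, and each time step takes
\[
d^2\,(\gamma\kappa/\eps)^{O(\log(\kappa/\eps)/\eps)}
\]
real arithmetic operations, random draws and subgradient evaluations.
\end{theorem}

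For a squared norm in the coordinates of Remark~\ref{rem:norm}, this gives $J(\pi)\le(1+\eps)^2J_*$ with $(d\gamma/\eps)^{O(\log(d/\eps)/\eps)}$ operations per time step. For fixed $\kappa$ and $\eps$, the count is polynomial in $d$ and $\gamma$. In the Gaussian case, neither the table nor the retraining is needed.

\begin{corollary}[Gaussian Analysis]
\label{cor:gauss}
In the setting of Theorem~\ref{thm:grad}, let $\mu$ be a known Gaussian law. Then Theorem~\ref{thm:order} holds with $v$ restricted to polynomials of degree at most $r$. Moreover, one offline run of~\eqref{eq:sgd} over such polynomials, with $(d\gamma\kappa/\eps)^{O(\log(\kappa/\eps)/\eps)}$ operations, gives a policy of ratio at most $1+\eps$. Here the expectation in the ratio includes the randomness of the run.
\end{corollary}

The proofs of these two statements are given in the Appendix.

\section{An Extremal Example}
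\label{sec:example}
We now show that both the exponent $2$ and the dependence on $\log d/r$ in Theorem~\ref{thm:order}(b) are necessary.

\begin{theorem}[Sharpness]
\label{thm:lower}
There are $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $1\le r\le d^c$, there are a stable system with $n+m=d$, a finitely supported disturbance law, and a squared norm cost, such that
\[
\lambda_r\ge\Big(1+\frac{c\log d}{r}\Big)^2 .
\]
\end{theorem}

The construction turns a univariate polynomial with a gap in its exponents into a control problem.

\begin{lemma}
\label{lem:embed}
Let $\varphi(\rho)=\sum_{j=r+1}^Da_j\rho^j$ satisfy $|\rho-\varphi(\rho)|\le\theta$ on $[0,1]$ and $\sum_j|a_j|\le W$, where $W\ge1$. For each $\delta\in(0,1)$ there is an instance of the kind described in Theorem~\ref{thm:lower}, of dimension at most $(2WD/\delta)^C$, with $\lambda_r\ge1/(\theta+\delta)$.
\end{lemma}
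\begin{proof}
Let $q=\lceil6WD^2/\delta\rceil$. Let $\mathcal A\subset\R^q$ consist of $q+1$ unit vectors with pairwise inner products $-1/q$; these vectors sum to zero. Take $B=0$, and let the state $x=(x^1,\dots,x^q)\in(\R^q)^q$ be a shift register,
\[
x^1_{t+1}=\xi_t,\qquad x^{i+1}_{t+1}=x^i_t,
\]
with $\xi_t$ uniform on $\mathcal A$. For $t\ge q$, the state is uniform on $\mathcal A^q$.

For $y\in\mathcal A^q$ and $1\le j\le D$, define the unit vector
\[
\zeta_j(y)=\binom qj^{-1/2}\Big(\bigotimes_{i\in I}y^i\Big)_{I\subset[q],\,|I|=j}.
\]
Then $U_j(x,y)=\langle\zeta_j(x),\zeta_j(y)\rangle$ is the average of $\prod_{i\in I}\langle x^i,y^i\rangle$ over the sets $I$ of size $j$. Suppose that $x,y\in\mathcal A^q$ agree in a fraction $\rho$ of their positions. The product is $1$ if they agree on $I$, and otherwise has modulus at most $1/q$. Comparing sampling with and without replacement, we get
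\[
|U_j-\rho^j|\le\frac1q+\frac{j(j-1)}{2q}\le\frac{j^2}{q}.
\]
Consequently $|U_1-\sum_ja_jU_j|\le\theta+\delta/3$.

Write $\sum_ja_jU_j(x,y)=\langle\Phi(x),\Psi(y)\rangle$, where
\[
\Phi=\bigoplus_{j>r}\operatorname{sgn}(a_j)|a_j|^{1/2}\zeta_j,\qquad
\Psi=\bigoplus_{j>r}|a_j|^{1/2}\zeta_j .
\]
These are at most $2(q+1)^q$ vectors, each of length at most $\sqrt W$. The Johnson--Lindenstrauss lemma gives a linear map $\Pi$ into $\R^m$, with $m=O(W^2\delta^{-2}q\log q)$, that changes their inner products by at most $\delta/3$. Take $\R^m$ as the input space, so that the dimension $q^2+m$ is as claimed. For $\delta'>0$, define the norm
\[
\|z\|_\circ=\max_{y\in\mathcal A^q}\Big|\frac1q\sum_{i}\langle x^i,y^i\rangle+\langle u,\Pi\Psi(y)\rangle\Big|+\delta'|z| .
\]
The policy $u_t=-\Pi\Phi(x_t)$, used for $t\ge q$, keeps the maximum at or below $\theta+2\delta/3$. For small $\delta'$ we therefore have $J_*\le(\theta+\delta)^2$.

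Now consider any policy of order $r$. The state is linear in the disturbances, so $u_t$ has order at most $r$. For $t\ge q$, each coordinate of $\zeta_j(x_t)$ is a product of centered functions of $j$ distinct disturbances. It is thus orthogonal to $u_t$ when $j>r$. Choosing $y=x_t$ in the maximum gives
\[
\E\|z_t\|_\circ\ge1+\E\langle u_t,\Pi\Psi(x_t)\rangle=1 .
\]
Hence $J(\pi)\ge1$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\psi$ be a polynomial mapping $[0,1]$ into itself, such that $1-\psi$ vanishes to order at least $b$ at zero. For an integer $k$ with $bk\ge r$, put
\[
\varphi(\rho)=\rho\sum_{i=k}^{2k}\binom{2k}{i}(1-\psi(\rho))^i\,\psi(\rho)^{2k-i}.
\]
This polynomial is divisible by $\rho^{r+1}$ and has degree at most $1+2k\deg\psi$. Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients, we have $\|\varphi\|_1\le(1+2\|\psi\|_1)^{2k}$. The difference $\rho-\varphi(\rho)$ is $\rho$ times the probability that a binomial variable with parameters $2k$ and $\psi(\rho)$ exceeds $k$. The mean of this variable is $2k\psi(\rho)$, so
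\begin{equation}
\label{eq:amp}
0\le\rho-\varphi(\rho)\le\rho\min\{1,2\psi(\rho)\}.
\end{equation}
We make two choices of $\psi$.

(i) For $1\le k\le r$, take $b=\lceil r/k\rceil\le2r/k$ and $\psi=1-\rho^b$. If $\rho^b\ge3/4$, the right side of~\eqref{eq:amp} is at most $1/2$. Otherwise it is at most $(3/4)^{1/b}\le1-1/(4b)$. We may thus take $\theta=1-k/(8r)$, $W=25^k$, $D=5r$ and $\delta=1/(16r)$. Lemma~\ref{lem:embed} gives $\lambda_r\ge1+k/(16r)$ in dimension at most $e^{C(k+\log r)}$.

(ii) For an integer $h\ge2$, let $\mathsf C_h$ be the Chebyshev polynomial of degree $h$. Take $b=1$, $k=r$ and
\[
\psi(\rho)=\frac{1-\mathsf C_h(1-2\rho)}{2h^2\rho}
=\frac{\sin^2h\vartheta}{h^2\sin^2\vartheta},\qquad\rho=\sin^2\vartheta .
\]
Then $\psi(0)=1$, and on $[0,1]$ we have $0\le\psi\le1$ and $\rho\psi\le h^{-2}$. Also $\|\psi\|_1\le\mathsf C_h(3)\le6^h$. With $\theta=2/h^2$ and $\delta=1/h^2$, Lemma~\ref{lem:embed} gives $\lambda_r\ge h^2/3$ in dimension at most $e^{Chr}$.

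Use the same $C$ in both cases and put $s=\log d/(2C)$. For suitable $c$ and $d_0$ we have $s\ge1$ and $\log r\le s$. If $s<4r$, use (i) with $k=\min\{r,\lfloor s\rfloor\}\ge s/4$, obtaining $\lambda_r\ge1+s/(64r)$. If $s\ge4r$, use (ii) with $h=\lfloor s/r\rfloor\ge4s/(5r)$, obtaining $\lambda_r\ge s^2/(5r^2)$. In either case $\lambda_r\ge(1+s/(200r))^2$, and the dimension is at most $d$. To make it exactly $d$, append inputs that do not affect the state and add their Euclidean length to the norm.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}
For linear systems with i.i.d.\ zero-mean, finite-variance disturbances and squared norm costs, policies of logarithmic order are nearly optimal among all policies, and stochastic gradient updates realize this performance with quasi-polynomial work per time step. The same holds, in the rescaled sense, for convex costs of quadratic growth.

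The scheme uses the system matrices, and its exponents have not been tuned for practical use. Theorem~\ref{thm:lower} limits the policy class rather than all algorithms. It remains open whether the ratio $1+\eps$ can be reached in polynomial time for every norm and fixed $\eps$. Our proofs also do not cover output feedback or costs of only linear growth.

\appendix
\subsection{Gradient Policy Analysis for Arbitrary Disturbances}
\label{app:grad}
Here we prove Theorem~\ref{thm:grad}. Replacing $w_t$ by $w_t/\sigma$ and $\ell$ by $\ell(\sigma\,\cdot)/\sigma^2$ only rescales the trajectories and the iterates. We may therefore assume that $\sigma=1$. We write $a\lesssim b$ for $a\le(\gamma\kappa)^Cb$. In this notation $1\le J_*\lesssim1$, as the policy $u=-Kx$ shows, and
\begin{equation}
\label{eq:tail}
\sum_{j>H}(\|\Gamma_j\|+\|\Lambda_j\|)\lesssim e^{-H/\gamma}\qquad(H\ge0).
\end{equation}
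The rollout~\eqref{eq:rollout} is linear in $(V,\Xi)$. For uniform $a$ and uniform labels, Minkowski's inequality gives
\begin{equation}
\label{eq:zbound}
\|\hat z_a(V,\Xi)\|\lesssim\|V\|+\|\Xi\| .
\end{equation}
Let $V_\Xi$ be the unique minimizer of the strongly convex function $F_\Xi$. Since $\eta\|V_\Xi\|^2\le F_\Xi(0)$, we have
\begin{equation}
\label{eq:vbound}
\|V_\Xi\|^2\lesssim(1+\|\Xi\|^2)/\eta .
\end{equation}

Let $r=O(\eps^{-1}\log(\kappa/\eps))$ make the right side of~\eqref{eq:bounda} at most $1+\eps/8$, and let $N$ be a power of two. The proof has three ingredients: a random table has a small optimal value, the minimizer barely moves when a few entries change, and the updates~\eqref{eq:sgd} find the minimizer.

\begin{lemma}
\label{lem:value}
Suppose that $1/\eta$ and $H$ are at least $(\gamma\kappa/\eps)^C$, with $C$ large enough. If the entries of $\Xi$ are independent with law $\mu$, then $\E F_\Xi(V_\Xi)\le J_*+\eps/8$.
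\end{lemma}
\begin{proof}
Let $g$ be the response constructed for Theorem~\ref{thm:order}(a), so that $\cN(g)\le1+\eps/8$. Let $v$ and $h$ be given by Proposition~\ref{prop:basic}(d). Then $\|v\|\lesssim1$ by~\eqref{eq:equiv}. Let $\hat h$ be~\eqref{eq:h} with both sums stopped at $j=H$. By~\eqref{eq:tail} and~\eqref{eq:equiv}, $\cN(\hat h-h)\lesssim e^{-H/\gamma}$. For $H$ as in the statement we thus have $\cN(\hat h)\le1+\eps/2=\lambda$, that is, $\E\,\ell(\hat h/\lambda)\le J_*$.

Now set
\[
V_a(i_1,\dots,i_H)=v(\Xi[a-1,i_1],\dots,\Xi[a-H,i_H]).
\]
This defines an element of $\cV$. For fixed $a$ and fixed labels, $\hat z_a(V,\Xi)$ is $\hat h$ evaluated at $2H$ entries from distinct rows of $\Xi$. These entries are independent with law $\mu$. Hence
\[
\E F_\Xi(V)=\E\,\ell(\hat h/\lambda)+\eta\|v\|^2\le J_*+\eps/8 .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:stable}
For any two tables,
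\[
\|V_\Xi-V_{\Xi'}\|^2\lesssim\eta^{-3/2}(1+\|\Xi\|+\|\Xi'\|)\,\|\Xi-\Xi'\| .
\]
\end{lemma}
\begin{proof}
Apply strong convexity at the two minimizers and add the results. This gives
\[
2\eta\|V_\Xi-V_{\Xi'}\|^2\le(F_\Xi-F_{\Xi'})(V_{\Xi'})+(F_{\Xi'}-F_\Xi)(V_\Xi).
\]
By~\eqref{eq:lip}, \eqref{eq:zbound} and the Cauchy--Schwarz inequality,
\[
|(F_\Xi-F_{\Xi'})(V)|\lesssim(1+\|V\|+\|\Xi\|+\|\Xi'\|)\,\|\Xi-\Xi'\|.
\]
The claim now follows from~\eqref{eq:vbound}.
\end{proof}

\begin{lemma}
\label{lem:sgd}
Let $\delta\in(0,1]$ and $\beta=(\gamma\kappa)^CL(HN)^r/\eta$, with $C$ large enough. Take $\alpha=\delta\eta/\beta$. After $\lceil\beta\delta^{-1}\eta^{-2}\log(\beta/\delta)\rceil$ updates~\eqref{eq:sgd} from $V=0$ on a fixed table $\Xi$, the output satisfies
\[
\E\|\tilde V-V_\Xi\|^2\le\delta(1+\|\Xi\|^2).
\]
\end{lemma}
\begin{proof}
The Walsh functions form an orthonormal basis on $[N]$ with values $\pm1$. Their tensor products with at most $r$ nonconstant factors form an orthonormal basis of the scalar functions of order at most $r$ on $[N]^H$. This basis has $p\le(HN)^r$ elements. Hence each evaluation map $V\mapsto V_a(i_1,\dots,i_H)$ has norm $\sqrt{Lp}$.

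Put $b=1+\|\Xi\|^2$. By~\eqref{eq:lip} and~\eqref{eq:zbound}, the sampled subgradient at $V$ satisfies $\E\|G\|^2\lesssim Lp\,(b+\|V\|^2)$. With~\eqref{eq:vbound}, this yields
\[
\E\|G\|^2\le\beta\,(b+\|V-V_\Xi\|^2).
\]
Since $\E G$ is a subgradient of $F_\Xi$ at $V$, we also have $\langle\E G,V-V_\Xi\rangle\ge2\eta\|V-V_\Xi\|^2$. The mean squared error $e_j$ after $j$ updates therefore obeys
\begin{align*}
e_{j+1}&\le(1-4\alpha\eta+\alpha^2\beta)e_j+\alpha^2\beta b\\
&\le(1-3\alpha\eta)e_j+\alpha\eta\delta b .
\end{align*}
By~\eqref{eq:vbound}, $e_0\le\beta b$. Hence $e_j\le\exp(-3\alpha\eta j)\beta b+\delta b/3$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $s\ge LN$. Conditionally on all the labels, the entries of $\Xi_s$ are disturbances from distinct times. Thus $\Xi_s$ has independent entries with law $\mu$, and it is independent of the labels drawn before time $s$. For $t\ge s$, the triple $(\Xi_s,\Xi_t,\tilde V^s)$ is a function of $\Xi_s$ and of fresh randomness. It too is independent of the labels drawn before time $s$.

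Let $t\ge LN+H$, and let $\hat z_t$ denote $\hat z_t(V_{\Xi_t},\Xi_t)$ evaluated at the controller's own labels. By the preceding paragraph and Lemma~\ref{lem:value}, a sum over any $L$ consecutive such times satisfies
\begin{equation}
\label{eq:ideal}
\frac1L\sum_t\E\,\ell(\hat z_t/\lambda)\le J_*+\eps/8 .
\end{equation}

We compare $\hat z_t$ with the true response~\eqref{eq:conv}. For $1\le j\le H$, the entry written at time $t-j$ has not been overwritten, so $\Xi_t[t-j,i_{t-j}]=w_{t-j}$. These disturbance terms therefore agree. For $s=t-j$ with $0\le j\le H$, the input terms differ by $\Gamma_j$ applied to
\[
(\tilde V^s-V_{\Xi_t})_s(i_{s-1},\dots,i_{s-H}).
\]
By the independence established above, the mean square of this vector is at most $L\,\E\|\tilde V^s-V_{\Xi_t}\|^2$. The tables $\Xi_s$ and $\Xi_t$ differ in at most $H$ entries, so $\E\|\Xi_s-\Xi_t\|^2\le2H/(LN)=1/N$. Lemmas~\ref{lem:stable} and~\ref{lem:sgd} and the Cauchy--Schwarz inequality give
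\[
\E\|\tilde V^s-V_{\Xi_t}\|^2\lesssim\delta+\eta^{-3/2}N^{-1/2}.
\]
In the same way, \eqref{eq:vbound} and Lemma~\ref{lem:sgd} show that every applied correction $v_s$ has $\E|v_s|^2\lesssim L/\eta$. The terms with $j>H$ are then controlled by~\eqref{eq:tail}. Altogether,
\begin{equation}
\label{eq:err}
\|z_t-\hat z_t\|^2\lesssim L\big(\delta+\eta^{-3/2}N^{-1/2}+\eta^{-1}e^{-2H/\gamma}\big).
\end{equation}

Choose first $1/\eta$, then $H$, and then $N$ and $1/\delta$, each of size $(\gamma\kappa/\eps)^{O(1)}$, so that Lemma~\ref{lem:value} applies and~\eqref{eq:err} gives $\|z_t-\hat z_t\|\le\eps/(8\kappa)$. By Assumption~\ref{as:main}, the vector $y_t=2(z_t-\hat z_t)/\eps$ then satisfies $\E\,\ell(y_t)\le1/2\le J_*/2$. With $\theta=\eps/(2+2\eps)\ge\eps/4$, we have
\[
\frac{z_t}{1+\eps}=(1-\theta)\frac{\hat z_t}{\lambda}+\theta y_t .
\]
By convexity and~\eqref{eq:ideal}, the long-run average of $\E\,\ell(z_t/(1+\eps))$ is at most
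\[
(1-\theta)J_*+\eps/8+\theta J_*/2\le J_* .
\]
Thus the ratio is at most $1+\eps$.

It remains to count operations. The table has $LN=(\gamma\kappa/\eps)^{O(1)}$ entries, and Lemma~\ref{lem:sgd} calls for $(\gamma\kappa/\eps)^{O(r)}$ updates. Store $V$ in the Walsh basis. An update then needs one subgradient of $\ell$, one forward and one adjoint simulation of $H$ steps, and $(H+1)p$ basis evaluations. This takes $d^2(\gamma\kappa/\eps)^{O(r)}$ operations, and the stated bound follows.
\end{proof}

\subsection{Gradient Policy Analysis for Gaussian Disturbances}
\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $P_k$ now be the projection onto the Hermite polynomials of degree $k$. Then $T_\rho=\sum_k\rho^kP_k$ satisfies~\eqref{eq:noise} with $\omega'=\rho\omega+\sqrt{1-\rho^2}\,\omega''$, where $\omega''$ is an independent copy of $\omega$~\cite[Ch.~11]{odonnell}. These projections commute with $S$ and $E_j$, and $P_1\omega_1=\omega_1$. Proposition~\ref{prop:basic} and Theorem~\ref{thm:order} used no other properties of the orthogonal decomposition. They therefore hold with degree in place of order.

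For the algorithm, let $\cV$ be the space of $\R^m$-valued polynomials of degree at most $r$ in $H$ disturbances, with the $L^2$ norm. Define $\hat z(v)$ by~\eqref{eq:h} with both sums stopped at $j=H$. Let $v_\eta$ minimize $\E\,\ell(\hat z(v)/\lambda)+\eta\|v\|^2$, and draw the rollouts in~\eqref{eq:sgd} from $\mu$. The first paragraph of the proof of Lemma~\ref{lem:value} bounds the minimum by $J_*+\eps/8$.

The scalar Hermite basis has $p\le(nH+1)^r$ elements. By Gaussian hypercontractivity~\cite[Ch.~11]{odonnell}, the $L^4$ norm of a polynomial of degree at most $r$ is at most $3^{r/2}$ times its $L^2$ norm. By Minkowski's inequality, the same is true of vector-valued polynomials. Apply this to $\hat z(v)$ and to the vector of basis functions. With~\eqref{eq:lip} and the Cauchy--Schwarz inequality, we get $\E\|G\|^2\lesssim9^rp\,(1+\|v\|^2)$.

The proof of Lemma~\ref{lem:sgd}, with $b=1$ and $\beta=(\gamma\kappa)^C9^rp/\eta$, now gives an output $\tilde v$ with $\E\|\tilde v-v_\eta\|^2\le\delta$. This output is independent of the plant's disturbances. Use it in~\eqref{eq:policy}, and let $\hat z_t$ be $\hat z(v_\eta)$ evaluated at $w_{t-1},w_{t-2},\dots$. For $t\ge2H$,
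\[
\|z_t-\hat z_t\|^2\lesssim\delta+\eta^{-1}e^{-2H/\gamma}.
\]
The convexity argument after~\eqref{eq:err} gives the ratio $1+\eps$. The number of updates and the cost of each are $(d\gamma\kappa/\eps)^{O(r)}$.
\end{proof}

\end{document}
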